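\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{informalA}{Theorem 1}
\newtheorem*{informalB}{Theorem 2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\bias}{\mathbf{bias}}
\newcommand{\omd}{\mathbf{omd}}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\Lalg}{L_{\mathrm{alg}}}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}

\title{Small-Loss High Probability Bounds for Cross-Learning\\ Contextual Bandits against Adaptive Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contextual bandits with cross learning, a model motivated by online bidding, playing an arm reveals its loss in every context. For $K$ arms, $T$ rounds and i.i.d.\ contexts from an unknown distribution, \citet{HH24} proved a high-probability regret bound of $\widetilde O(\sqrt{KT})$ against one fixed policy and an oblivious adversary. We give a new algorithm with high-probability regret $\widetilde O(\sqrt{KL^\star}+K)$, where $L^\star\le T$ is the context-averaged loss of the best policy in hindsight. The bound holds against an adaptive adversary and is independent of the number of contexts. In the worst case it is $O(\sqrt{KT\log(K/\delta)})$ at confidence $1-\delta$.

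We also prove a lower bound. For large $K$, with $L^\star\ge K^2$ and $T/L^\star$ at most polynomial in $K$, the two results determine the minimax regret at constant confidence to be $\Theta(\sqrt{KL^\star\log K\log(4T/L^\star)})$. Thus, unlike in multi-armed bandits, the horizon cannot be removed from the leading term of the optimal small-loss bound.
\end{abstract}

\section{Introduction}

A contextual bandit learner sees a context in each round, selects one of $K$ arms, and pays the loss of that arm. It competes with policies, which are maps from contexts to arms. With $C$ unrelated contexts, competing with every policy for $T$ rounds costs regret of order $\sqrt{CKT}$.

Cross learning can remove the dependence on $C$. In this model, due to \citet{Bal19}, the learner is told what its arm would have lost in each of the contexts. For example, a bidder in a first-price auction who finds out whether a bid won can work out the utility of that bid for any private value.

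We study adversarial losses and i.i.d.\ contexts from an \emph{unknown} distribution $\nu$. \citet{SZ23} obtained expected regret $\widetilde O(\sqrt{KT})$ in this setting, and \citet{HH24} showed that the same algorithm attains this rate with high probability. The latter theorem has three limitations. First, its bound grows as $\sqrt T$ even if some policy has no loss at all. Second, the adversary must be oblivious, which excludes competing bidders who react to the learner. Third, its good event depends on the comparator policy, and a union bound over all $K^C$ policies brings back the rate $\sqrt{CKT}$.

Our main theorem removes all three limitations. Let $L^\star$ be the cumulative loss, averaged over $\nu$, of the best policy in hindsight.

\begin{informalA}[Informal]
There is an algorithm that knows neither $\nu$ nor $L^\star$ and whose total loss, against any adaptive adversary and with probability at least $1-\delta$, exceeds $L^\star$ by at most
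\[
O\left(\sqrt{KL^\star\log\frac{4T}{L^\star}\log\frac{4KT}{L^\star\delta}}+K\log^2\frac{KT}{\delta}\right),
\quad\text{and also by at most}\quad O\left(\sqrt{KT\log\frac K\delta}\right).
\]
\end{informalA}

The formal version also covers the realized regret studied by \citet{HH24}, and improves their bound even when losses are large. For one fixed policy we obtain $O(\sqrt{KT\log(K/\delta)})$, whereas the bound in their proof has order at least $\sqrt{KT\log K\log(KT/\delta)}$. For a class $\Pi$ of policies we pay only an additive $O(\sqrt{T\log|\Pi|})$.

For multi-armed bandits, the optimal small-loss pseudo-regret has leading term $\sqrt{KL^\star}$ \citep{GL16,Zhang26}. The factor $\log(4T/L^\star)$ above may therefore look like an artifact. Our second theorem shows that it is needed.

\begin{informalB}[Informal]
For large $K$, $L^\star\ge K^2$ and $\log(T/L^\star)\le\sqrt K$, every algorithm has regret $\Omega(\sqrt{KL^\star\log K\log(4T/L^\star)})$ with constant probability on some instance. This holds even for a known $\nu$ and an oblivious adversary.
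\end{informalB}

Section~\ref{sec:main} states both theorems precisely.

\subsection{Technical Overview}

Let $f_t(a)$ be the probability of playing arm $a$ in round $t$, averaged over the context. The algorithm of \citet{SZ23} divides each observed loss by an estimate of this probability formed from earlier contexts. Its analyses use the fact that the losses are independent of the estimation error. An adaptive adversary sees the earlier contexts and can break this independence.

We do not estimate $f_t(a)$. We keep the most recently observed loss function of each arm and feed it, slowly discounted, to mirror descent in every round until the arm is played again. An observation is then used about $1/f_t(a)$ times. This waiting time acts as the importance weight, and it is realized only after the loss has been chosen. The difficulty is that the stored loss itself changes the probability of playing the arm. We control this feedback with a supermartingale on the comparator's side and a bounded potential on the learner's side.

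A second difficulty is specific to small losses. An arm that is used only in rare contexts adds little to the learner's loss, but it can add a lot to the variance. We give each arm its own inverse learning rate, which grows in each round in proportion to the last loss suffered on that arm. The variance then telescopes to a logarithm, and the price of changing the rates can be charged to the learner's own loss.

The lower bound presents hard bandit problems to successively rarer groups of contexts. A group that has finished occupies only a few arms, and it pays a full unit of loss to try any other arm. Each of the logarithmically many groups must therefore explore for itself.

\subsection{Related Works}

\citet{Bal19} obtained expected regret $\widetilde O(\sqrt{KT})$ for a known context distribution and $\widetilde O(K^{1/3}T^{2/3})$ for an unknown one. \citet{SZ23} closed this gap and applied the result to first-price auctions and sleeping bandits. The high-probability theorem of \citet{HH24} is the closest result to ours. \citet{HH25} extended the expected bound to feedback graphs. All of these bounds for adversarial losses are polynomial in $T$, whatever the loss of the best policy.

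Small-loss bounds for multi-armed bandits go back to \citet{All06}. \citet{LST18} proved them with high probability, and \citet{Zhang26} obtained pseudo-regret $O(\sqrt{KL^\star}+K)$. Lower bounds of order $\sqrt{KL^\star}$ and $\sqrt{KT\log(1/\delta)}$ are due to \citet{GL16}. For contextual bandits, \citet{ABL18} obtained leading term $\widetilde O(\sqrt{KL^\star\log|\Pi|})$, which is $\widetilde O(\sqrt{CKL^\star})$ for the class of all policies. \citet{vE25} obtained a small-loss bound for linear losses, given a simulator of the contexts.

Several ingredients of our algorithm have precedents. Reusing the last observed loss is the Counting Asleep Times idea of \citet{NV14}, who used it to correct for fixed, unknown availability probabilities. It is a relative of geometric resampling \citep{NB13}. Here we apply it to the learner's own changing probabilities. Our discount plays the role of implicit exploration \citep{Koc14,Neu15}. Entropy with arm-dependent learning rates appears in \citet{Bub19} and \citet{CLW21}, and our rule for the rates is in the spirit of stability--penalty matching \citep{ITH24}. Cancelling the comparator's deviation by a negative regret term follows \citet{Auer02} and \citet{Lee20}. Doubling on the learner's own loss is standard; see \citet{LST18}.

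\section{Problem Statement}

There are $K\ge2$ arms, $T$ rounds, a finite context set $[C]$, and a distribution $\nu$ on $[C]$ that the learner does not know. Round $t$ proceeds as follows.
\begin{enumerate}
\item The adversary chooses $\ell_{t,c}(a)\in[0,1]$ for all $c$ and $a$. It may use $\nu$ and all earlier contexts and actions.
\item A fresh context $c_t\sim\nu$ is drawn and shown to the learner.
\item The learner plays $a_t$, suffers $\ell_{t,c_t}(a_t)$, and observes $\ell_{t,c}(a_t)$ for all $c$.
\end{enumerate}
Let $\mathcal H_{t-1}$ be generated by the first $t-1$ rounds together with $\ell_t$, and write $\E_t=\E[\,\cdot\mid\mathcal H_{t-1}]$. Logarithms are natural unless a base is shown, and $O(\cdot)$ hides absolute constants only.

For a policy $\pi:[C]\to[K]$, define
\[
\Lalg=\sum_{t=1}^T\ell_{t,c_t}(a_t),\qquad
L(\pi)=\sum_{t=1}^T\ell_{t,c_t}(\pi_{c_t}),\qquad
\bar L(\pi)=\sum_{t=1}^T\sum_c\nu(c)\ell_{t,c}(\pi_c),
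\]
and let $L^\star=\min_\pi\bar L(\pi)$, where the minimum is over all $K^C$ policies. We bound two random variables:
\[
\Reg(\pi)=\Lalg-L(\pi)\qquad\text{and}\qquad\Reg^\star=\Lalg-L^\star.
\]
The first is the regret of \citet{HH24}. In the second, the comparator is chosen after the game. For a fixed loss sequence, $\E[\Reg^\star]=\max_\pi\E[\Reg(\pi)]$ is the regret of \citet{SZ23}. Averaging over $\nu$ in $L^\star$ is necessary for a bound free of $C$: if no context repeats, the minimizer of $L(\pi)$ plays the best arm in every round.

\section{The Algorithm}

We first explain the design informally, and then give the definition used in the proofs.

\subsection{Intuition behind the Algorithm}

The algorithm keeps a distribution $p_{t,c}$ over arms for every context. Write
\[
f_t(a)=\sum_c\nu(c)p_{t,c}(a).
\]
This quantity appears only in the analysis. Suppose for a moment that it equals a constant $f$. If an observed loss is multiplied by $e^{-3\gamma}$ in each round and is reused until the next play of the arm, its expected total weight is about $1/(f+3\gamma)$. This is the weight of implicit exploration. All inputs to mirror descent are bounded, so with learning rate $\gamma$ the true $f_t(a)$ moves by a factor of at most $e^{2\gamma}$ per round. The discount dominates this drift.

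Now let $y_t(a)$ be the last loss that the learner suffered on arm $a$, and let $1/\beta_t(a)$ be the arm's learning rate. Arm $a$ contributes about $y_t(a)/\beta_t(a)$ per round to the bias and variance. If $\beta_{t+1}(a)=\beta_t(a)+\eta y_t(a)$, these contributions sum to about $\eta^{-1}\log(\beta_T(a)/\beta_0)$. Each increase of $\beta_t(a)$ costs regret about $\eta f_t(a)y_t(a)$, up to a logarithm. In total this is about $\eta$ times the learner's loss. Balancing $K/\eta$ against $\eta\Lalg$ gives the small-loss rate.

\subsection{A Formal Description of the Algorithm}

The algorithm runs in epochs $e=0,1,\dots,E$, where $E=\lfloor\log_2T\rfloor$. Epoch $e$ has budget $B_e=2^{e-E}T$, so $1\le B_0<2$ and $B_E=T$. An epoch ends once the loss suffered within it reaches its budget, or when the game ends. An epoch with budget $B$ uses the parameters
\begin{gather*}
\Lambda=\log\frac{4T}{B},\qquad \iota=3\log\frac{4KT}{B\delta},\qquad R=\sqrt{KB\Lambda\iota},\\
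\theta=\frac RB,\qquad \eta=\frac\theta\iota,\qquad \beta_0=\eta B,\qquad \gamma_0=\frac1{\beta_0},\qquad \epsilon=\eta e^{-\iota}.
\end{gather*}
If $\theta>1/10$, the learner plays arm $1$ throughout the epoch. Otherwise the epoch is \emph{active} and runs Algorithm~\ref{alg:main} from scratch.

\begin{algorithm}[ht]
\caption{An active epoch, with rounds numbered from $1$}\label{alg:main}
Set $p_{1,c}(a)=1/K$, $\hl_{0,c}(a)=0$, $y_0(a)=0$ and $\beta_0(a)=\beta_0$ for all $c,a$. For $t=1,2,\dots$:
\begin{enumerate}
\item Set $\beta_t(a)=\beta_{t-1}(a)+\eta y_{t-1}(a)$ and $\gamma_t(a)=1/\beta_t(a)$.
\item Observe $c_t$, play $a_t\sim p_{t,c_t}$, and update the stored losses:
\[
\big(m_{t,c}(a),\,y_t(a)\big)=
\begin{cases}
\big(\ell_{t,c}(a),\ \ell_{t,c_t}(a)\big)&\text{if }a=a_t,\\
\big(\hl_{t-1,c}(a),\ y_{t-1}(a)\big)&\text{otherwise.}
\end{cases}
\]
\item Form the loss estimates and the bonuses
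\[
\hl_{t,c}(a)=e^{-3\gamma_t(a)}m_{t,c}(a),\qquad
b_{t,c}(a)=\eta y_{t-1}(a)\Big(\iota+\log\frac1{p_{t,c}(a)}\Big).
\]
\item With $g_{t,c}=\hl_{t,c}-b_{t,c}$, set
\[
p_{t+1,c}(a)=\max\Big\{\epsilon,\ p_{t,c}(a)\exp\big(\gamma_t(a)(z_{t,c}-g_{t,c}(a))\big)\Big\},
\]
where $z_{t,c}\in[-1,1]$ is chosen so that these entries sum to one.
\end{enumerate}
\end{algorithm}

Step 4 is mirror descent with a weighted entropy on the simplex truncated at $\epsilon$. The number $z_{t,c}$ solves a monotone scalar equation, and it exists by Lemma~\ref{lem:stable}. Apart from solving one such equation per context, a round takes $O(CK)$ arithmetic operations.

\section{Main Results and Analysis}\label{sec:main}

For $x\in(0,T]$, define
\[
R(x)=\sqrt{3Kx\log\frac{4T}{x}\log\frac{4KT}{x\delta}},\qquad R(0)=0,\qquad \Gamma=K\log(4T)\log\frac{4KT}\delta.
\]
The parameter $R$ of an epoch with budget $B$ is $R(B)$.

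\begin{theorem}[Formal]\label{thm:upper}
Let $\delta\in(0,1)$. Fix a nonempty set $\Pi$ of policies, which the algorithm need not know, and let $N=\log|\Pi|$. For every $\nu$ and every adaptive adversary, the following hold together with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] $\displaystyle\Reg^\star\le O\Big(\min\Big\{R(L^\star)+\Gamma,\ \sqrt{KT\log(K/\delta)}\Big\}\Big)$.
\item[(ii)] For every $\pi\in\Pi$,
\[
\Reg(\pi)\le O\Big(\min\Big\{R(L(\pi))+\sqrt{NL(\pi)}+\Gamma+N,\ \sqrt{KT\log(K/\delta)}+\sqrt{NT}\Big\}\Big).
\]
\end{enumerate}
\end{theorem}

Part (ii) with $|\Pi|=1$ strengthens the regret guarantee of \citet{HH24}. When $\Pi$ contains all policies, it bounds the regret against the best policy on the realized contexts by $\widetilde O(\sqrt{(K+C)T})$.

\begin{theorem}[Formal]\label{thm:lower}
There are absolute constants $K_0,\kappa>0$ with the following property. Let $J$ be an integer with $1\le J\le K/K_0$, let $B\ge KJ\log K$, and let $T\ge2^{J-1}B$. There is a distribution $\nu$ on at most $K$ contexts such that, for every learner, even one that knows $\nu$ and $B$, some fixed loss sequence and fixed policy $\pi$ satisfy $L^\star\le\bar L(\pi)\le B$ and
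\[
\Pr\Big(\min\{\Reg^\star,\Reg(\pi)\}\ge\kappa\sqrt{KBJ\log(K/J)}\Big)\ge\frac34.
\]
\end{theorem}

Taking $J=\lfloor K/K_0\rfloor$ shows that, for $B\ge K^2\log K$, a bound valid for all horizons must be $\Omega(K\sqrt B)$. For shorter horizons the two theorems match up to constants. Let $\mathfrak R(K,T,B)$ be the infimum of all $r$ for which some learner guarantees $\Pr(\Reg^\star>r,\ L^\star\le B)\le1/4$ for every context set, distribution and adversary.

\begin{corollary}
Fix $q\ge1$. For all sufficiently large $K$ and all $K^2\le B\le T\le K^qB$,
\[
\mathfrak R(K,T,B)=\Theta_q\Big(\sqrt{KB\log K\,\log(4T/B)}\Big).
\]
\end{corollary}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with $\delta=1/4$. If $L^\star\le B$, then $R(L^\star)\le2R(B)$ by Lemma~\ref{lem:R}. Moreover, $\log(16KT/B)=O_q(\log K)$ and $\Gamma=O_q(K\log^2B)=O_q(\sqrt{KB})$. For the lower bound, apply Theorem~\ref{thm:lower} with $J=1+\lfloor\log_2(T/B)\rfloor$, which is at most $\sqrt K$ for large $K$.
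\end{proof}

The rest of this section outlines the proof of Theorem~\ref{thm:upper}. Appendices~\ref{app:lemmas}--\ref{app:lower} prove both theorems in full.

\subsection{Regret Decomposition}\label{sec:decomp}

Fix an active epoch, condition on the history at its start, and number its rounds $1,\dots,\tau$. The length $\tau\le T$ is a stopping time. Sums over $t$ range over these rounds. Let $L_e(\pi)$ and $\bar L_e(\pi)$ be the parts of $L(\pi)$ and $\bar L(\pi)$ that fall in the epoch, and put
\[
Y=\sum_t\ell_{t,c_t}(a_t),\qquad S=\sum_t\sum_c\nu(c)\ip{p_{t,c},\hl_{t,c}}.
\]
The stopping rule gives $Y\le B+1\le2B$. For a policy $\pi$, let $u_c=(1-K\epsilon)\mathbf e_{\pi_c}+\epsilon\mathbf 1$, where $\mathbf e_a$ is a standard basis vector. Then
\begin{align}
Y-\bar L_e(\pi)
={}&\underbrace{Y-(1-\gamma_0)S}_{\bias_1}
+\underbrace{(1-\gamma_0)S-\sum_c\nu(c)\Big\langle u_c,\sum_t\hl_{t,c}-\iota\beta_\tau\Big\rangle}_{\omd}\notag\\
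&+\underbrace{\sum_c\nu(c)\Big\langle u_c,\sum_t(\hl_{t,c}-\ell_{t,c})-\iota\beta_\tau\Big\rangle}_{\bias_2}
+\underbrace{\sum_t\sum_c\nu(c)\ip{u_c-\mathbf e_{\pi_c},\ell_{t,c}}}_{\bias_3}.\label{eq:decomp}
\end{align}
We show that each term is $O(R)$ on an event that does not depend on $\pi$.

\subsection{Identifying the Key Terms}

The term $\bias_3$ is the cost of truncating the simplex. The term $\omd$ is handled by a mirror descent calculation, in which the bonus produces the negative regret $-\iota\ip{u_c,\beta_\tau}$. This negative regret is needed because $\beta_\tau(a)$ can be as large as $\eta T$.

The key terms are $\bias_1$ and $\bias_2$. They measure how far the stored losses understate the learner's loss and overstate the comparator's loss. Neither is a sum of martingale differences, since $\E_t[\hl_{t,c}(a)]$ may be far from $\ell_{t,c}(a)$ in any given round.

\subsection{Analysis of the Key Terms}

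In both cases we account for the weight that a stored loss has yet to receive. For $\bias_2$, fix a context and an arm and drop them from the notation. The remaining contribution of the stored loss is about $m_t/f_t$. We show that
\[
\Big(1+\frac{\lambda m_t}{f_t}\Big)\exp\Big(\lambda\sum_{s\le t}(\hl_{s-1}-\ell_s)\Big)
\]
is a supermartingale as long as $\lambda\le\gamma_t$. We average these processes over $c\sim\nu$ before applying Markov's inequality. One event then covers every policy, without a union bound over contexts.

For $\bias_1$ we use the potential
\begin{equation}\label{eq:H}
H_t(a)=\frac{\sum_c\nu(c)p_{t,c}(a)\hl_{t,c}(a)+7\gamma_t(a)y_t(a)}{f_t(a)+7\gamma_t(a)}\in[0,1].
\end{equation}
Playing an arm replaces its potential, and the expected new value $\E_t[H_t(a_t)]$ is almost the learner's expected loss. The old potential disappears at rate at most about $f_t(a)+7\gamma_t(a)$, through replacement or decay. Hence the learner's loss is essentially bounded by the sum of the numerators in \eqref{eq:H}. That sum is $S$ plus a term that telescopes to $O(K\Lambda/\eta)=O(R)$.

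\section{Conclusions}

Cross learning with an unknown context distribution admits small-loss regret bounds that hold with high probability, against adaptive adversaries, and for all policies at once. In the range covered by Corollary 1, our bound is optimal including its logarithmic factors. There, neither ignorance of $\nu$ nor adaptivity of the adversary costs more than a constant factor.

When $T/L^\star$ is superpolynomial in $K$, our upper and lower bounds differ by logarithmic factors, and the exact rate remains open. In particular, we do not know whether a horizon-free bound with leading term $K\sqrt{L^\star}$ is attainable.

\appendix

\section{Useful Lemmas}\label{app:lemmas}

The first lemma is a standard multiplicative form of Freedman's inequality.

\begin{lemma}\label{lem:conc}
Let $X_t\in[0,1]$ be $\mathcal H_t$-measurable, let $\tau$ be a bounded stopping time, and let $\theta,\rho\in(0,1]$. Each of the following holds with probability at least $1-\rho$:
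\[
\sum_{t\le\tau}X_t\le(1+\theta)\sum_{t\le\tau}\E_t[X_t]+\frac{\log(1/\rho)}\theta,\qquad
\sum_{t\le\tau}X_t\ge(1-\theta)\sum_{t\le\tau}\E_t[X_t]-\frac{\log(1/\rho)}\theta.
\]
\end{lemma}
\begin{proof}
For $x\in[0,1]$ we have $e^{\theta x}\le1+\theta(1+\theta)x$ and $e^{-\theta x}\le1-\theta(1-\theta)x$. Hence $\exp(\theta\sum_{s\le t}(X_s-(1+\theta)\E_s[X_s]))$ and $\exp(\theta\sum_{s\le t}((1-\theta)\E_s[X_s]-X_s))$ are supermartingales starting at $1$. Apply optional stopping and Markov's inequality.
\end{proof}

For an epoch with budget $B$, define $\rho=\delta B/(12T)$ and $D=\lceil1+T/B\rceil$.

\begin{lemma}\label{lem:param}
In an active epoch,
\begin{gather*}
\theta B=\iota\beta_0=\frac{K\Lambda}\eta=R,\qquad K\le R,\qquad\frac\iota\theta\le\frac R2,\qquad\gamma_0\le\frac\theta2,\\
K\epsilon<1,\qquad KT\epsilon\le R,\qquad \frac{KD^2}\rho\le e^\iota.
\end{gather*}
In particular, with the epoch's $\theta$ and $\rho$, the additive term in Lemma~\ref{lem:conc} is at most $R/2$.
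\end{lemma}
\begin{proof}
We have $\Lambda>1$, $\iota>6$ and $\eta<1$. The equalities follow from the definitions, and they give $K\le R$. Next, $\iota/\theta=1/\eta=R/(K\Lambda)\le R/2$, and dividing by $B$ gives $\gamma_0\le\theta/2$. Since $KTe^{-\iota}\le B\le T$, we have $K\epsilon\le\eta$ and $KT\epsilon\le\eta B\le R$. Finally $D\le3T/B$, so
\[
KD^2/\rho\le108K(T/B)^3/\delta\le\big(4KT/(B\delta)\big)^3=e^\iota.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stable}
Algorithm~\ref{alg:main} is well defined, and $\hl_{t,c}(a),b_{t,c}(a)\in[0,1]$. Moreover,
\[
\frac{p_{t+1,c}(a)}{p_{t,c}(a)},\ \frac{f_{t+1}(a)}{f_t(a)}\in\big[e^{-2\gamma_t(a)},e^{2\gamma_t(a)}\big],
\qquad
\frac{\gamma_{t+1}(a)}{\gamma_t(a)}\in\big[e^{-\gamma_t(a)},1\big].
\]
\end{lemma}
\begin{proof}
The quantities $m$, $y$ and $\hl$ stay in $[0,1]$ by construction. Suppose that $p_{t,c}$ is a distribution with entries at least $\epsilon$, as is true for $t=1$. Then
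\[
0\le b_{t,c}(a)\le\eta\big(2\iota+\log(1/\eta)\big)\le2\theta+e^{-1}\le1,
\]
so $|g_{t,c}(a)|\le1$. Each entry in Step 4 is thus at most $p_{t,c}(a)$ when $z_{t,c}=-1$, and at least $p_{t,c}(a)$ when $z_{t,c}=1$. By continuity a suitable $z_{t,c}$ exists, which completes the induction.

The claim for $p$ follows from $|z_{t,c}-g_{t,c}(a)|\le2$ and $p_{t,c}(a)\ge\epsilon$. Averaging over $c$ gives the claim for $f$. Finally, $\gamma_t(a)/\gamma_{t+1}(a)=1+\eta y_t(a)\gamma_t(a)\in[1,e^{\gamma_t(a)}]$.
\end{proof}

\begin{lemma}\label{lem:y}
In an active epoch, on every sample path,
\[
\beta_\tau(a)\le D\beta_0,\qquad\sum_{t<\tau}\sum_a\gamma_t(a)y_t(a)\le2R,\qquad\sum_{t\le\tau}y_{t-1}(a_t)\le Y.
\]
\end{lemma}
\begin{proof}
First, $\beta_\tau(a)\le\beta_0+\eta T=(1+T/B)\beta_0$. Second, $x\le2\log(1+x)$ on $[0,1]$, so
\[
\sum_{t<\tau}\gamma_t(a)y_t(a)\le\frac2\eta\sum_{t<\tau}\log\frac{\beta_{t+1}(a)}{\beta_t(a)}\le\frac2\eta\log\Big(1+\frac TB\Big)\le\frac{2\Lambda}\eta.
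\]
Summing over $a$ gives $2K\Lambda/\eta=2R$. Third, $y_{t-1}(a_t)$ is either zero or the loss suffered at the previous play of $a_t$, and each play is counted in this way at most once.
\end{proof}

\begin{lemma}\label{lem:R}
For $N\ge0$, let $\Phi(x)=R(x)+\sqrt{Nx}$. If $x,y\in[0,T]$ and $x\le4y$, then $\Phi(x)\le2\Phi(y)$. Also $\sum_{i\ge0}\Phi(2^{-i}y)\le12\Phi(y)$.
\end{lemma}
\begin{proof}
We may assume $x,y>0$. Both logarithms in $R$ are decreasing on $(0,T]$, which settles the case $y\le x\le4y$. They are also at least $1$, so $\Phi(e^{-s}y)\le(1+s)e^{-s/2}\Phi(y)\le2\Phi(y)$ for $s\ge0$. The sum is therefore at most $\Phi(y)\sum_{i\ge0}(1+i)2^{-i/2}\le12\Phi(y)$.
\end{proof}

\section{Detailed Proof of Theorem~\ref{thm:upper}}

\subsection{Decomposition}

We work in one active epoch, with the conventions of Section~\ref{sec:decomp}, and bound the four terms of \eqref{eq:decomp}. All processes are stopped at $\tau$. We use Lemma~\ref{lem:param} throughout.

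\subsection{Upper Bounding $\bias_2$}

Fix a context $c$, an arm $a$ and an integer $j\in[D]$. Let $\lambda=1/(j\beta_0)$, and drop $c$ and $a$ from the notation. Set $Z_0=1$ and
\[
Z_t=\begin{cases}
\displaystyle\Big(1+\frac{\lambda m_t}{f_t}\Big)\exp\Big(\lambda\sum_{s=1}^t(\hl_{s-1}-\ell_s)\Big)&\text{if }\gamma_t\ge\lambda,\\[1ex]
Z_{t-1}&\text{otherwise.}
\end{cases}
\]
Note that $\gamma_t$ is nonincreasing, and that $\gamma_t$, $f_t$ and $\ell_t$ are $\mathcal H_{t-1}$-measurable.

We claim that $Z_t$ is a supermartingale. Suppose $\gamma_t\ge\lambda$, and put $x=\lambda\hl_{t-1}$. Since $\E_t[m_t]=f_t\ell_t+(1-f_t)\hl_{t-1}$,
\[
\E_t\Big[1+\frac{\lambda m_t}{f_t}\Big]=1+\lambda\ell_t+x\Big(\frac1{f_t}-1\Big)\le e^{\lambda\ell_t}\Big(1-x+\frac x{f_t}\Big).
\]
Multiplying by $e^{x-\lambda\ell_t}$ and using $e^x(1-x)\le1$, we get
\[
e^{\lambda(\hl_{t-1}-\ell_t)}\,\E_t\Big[1+\frac{\lambda m_t}{f_t}\Big]\le1+\frac{xe^x}{f_t}.
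\]
For $t=1$ the right side is $1$. For $t\ge2$ we have $x\le\lambda\le\gamma_{t-1}$, so Lemma~\ref{lem:stable} gives
\[
\frac{xe^x}{f_t}\le\lambda e^{-3\gamma_{t-1}}m_{t-1}\cdot e^{\gamma_{t-1}}\cdot\frac{e^{2\gamma_{t-1}}}{f_{t-1}}=\frac{\lambda m_{t-1}}{f_{t-1}}.
\]
In both cases $\E_t[Z_t]\le Z_{t-1}$, as claimed.

Write $Z^{c,a,j}_t$ for this process, and let $W_c=\sum_{a,j}Z^{c,a,j}_\tau$. By optional stopping and Markov's inequality, with probability at least $1-\rho$,
\begin{equation}\label{eq:W}
\sum_c\nu(c)W_c\le KD/\rho.
\end{equation}

Now take any $c,a$ and let $j=\lceil\beta_\tau(a)/\beta_0\rceil$. Then $j\le D$ by Lemma~\ref{lem:y}, and $\gamma_\tau\ge\lambda$. With $x=\lambda\hl_\tau\le\gamma_\tau$, we have
\[
e^x\le1+xe^x\le1+\lambda m_\tau\le1+\lambda m_\tau/f_\tau.
\]
It follows that $\lambda\sum_t(\hl_t-\ell_t)\le\log Z_\tau\le\iota+e^{-\iota}Z_\tau$. Since $1/\lambda$ is at most both $\beta_\tau(a)+\beta_0$ and $D\beta_0$,
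\[
\sum_t\big(\hl_{t,c}(a)-\ell_{t,c}(a)\big)-\iota\beta_\tau(a)\le\iota\beta_0+D\beta_0e^{-\iota}W_c.
\]
The right side does not depend on $a$. On the event \eqref{eq:W}, every policy therefore satisfies
\begin{equation}\label{eq:bias2}
\bias_2\le\iota\beta_0+\beta_0e^{-\iota}KD^2/\rho\le2R.
\end{equation}

\subsection{Upper Bounding $\bias_1$}

Define
\[
P_t(a)=\sum_c\nu(c)p_{t,c}(a)\ell_{t,c}(a),\qquad
\widehat P_t(a)=\sum_c\nu(c)p_{t,c}(a)\hl_{t,c}(a),\qquad
\mu=\sum_t\sum_aP_t(a).
\]
Then $\sum_aP_t(a)=\E_t[\ell_{t,c_t}(a_t)]$ and $S=\sum_t\sum_a\widehat P_t(a)$. Let $H_0(a)=0$, and for $t\ge1$ let $H_t(a)$ be as in \eqref{eq:H}. It lies in $[0,1]$ because $\widehat P_t(a)\le f_t(a)$ and $y_t(a)\le1$. The potential has two further properties.

\emph{The played arm.} On the event $\{a_t=a\}$, which has conditional probability $f_t(a)$, we have $\widehat P_t(a)=e^{-3\gamma_t(a)}P_t(a)$. Also $\E_t[\mathbf 1\{a_t=a\}y_t(a)]=P_t(a)$. Hence
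\begin{equation}\label{eq:inflow}
\E_t[H_t(a_t)]=\sum_a\frac{f_t(a)e^{-3\gamma_t(a)}+7\gamma_t(a)}{f_t(a)+7\gamma_t(a)}P_t(a)\ge e^{-3\gamma_0}\sum_aP_t(a).
\end{equation}

\emph{The other arms.} Let $t\ge2$ and $a\ne a_t$, and write $\gamma=\gamma_{t-1}(a)$. Lemma~\ref{lem:stable} and Steps 2--3 give
\begin{gather*}
\widehat P_t(a)\ge e^{-5\gamma}\widehat P_{t-1}(a),\qquad
\gamma_t(a)y_t(a)\ge e^{-\gamma}\gamma\,y_{t-1}(a),\\
f_t(a)+7\gamma_t(a)\le e^{2\gamma}\big(f_{t-1}(a)+7\gamma\big).
\end{gather*}
Thus $H_t(a)\ge(1-7\gamma)H_{t-1}(a)$, which also holds for $t=1$. Consequently
\[
\sum_a\big(H_t(a)-H_{t-1}(a)\big)\ge H_t(a_t)-H_{t-1}(a_t)-7\sum_a\gamma_{t-1}(a)H_{t-1}(a).
\]
Summing over $t$ and using $\sum_aH_\tau(a)\le K$ yields
\begin{equation}\label{eq:balance}
\sum_{t\le\tau}H_t(a_t)\le K+\sum_{t\le\tau}H_{t-1}(a_t)+7\sum_{t<\tau}\sum_a\gamma_t(a)H_t(a).
\end{equation}

We now apply Lemma~\ref{lem:conc} three times. With probability at least $1-3\rho$,
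\begin{align*}
Y&\le(1+\theta)\mu+R/2,\\
\sum_{t\le\tau}H_t(a_t)&\ge(1-\theta)e^{-3\gamma_0}\mu-R/2,\\
\sum_{t\le\tau}H_{t-1}(a_t)&\le(1+\theta)e^{2\gamma_0}\sum_{t<\tau}\sum_af_t(a)H_t(a)+R/2.
\end{align*}
The second line uses \eqref{eq:inflow}. The third uses $\E_t[H_{t-1}(a_t)]=\sum_af_t(a)H_{t-1}(a)$ and Lemma~\ref{lem:stable}. By the definition of $H_t$ and Lemma~\ref{lem:y},
\[
\sum_{t<\tau}\sum_a\big(f_t(a)+7\gamma_t(a)\big)H_t(a)\le S+14R.
\]
Substituting into \eqref{eq:balance} and using $K\le R$ gives
\[
(1-\theta)e^{-3\gamma_0}\mu\le2R+(1+\theta)e^{2\gamma_0}(S+14R).
\]
Together with the bound on $Y$, this implies
\[
(1-\gamma_0)S\ge\frac{(1-\gamma_0)(1-\theta)e^{-5\gamma_0}}{(1+\theta)^2}\,Y-17R\ge(1-3\theta-6\gamma_0)Y-17R.
\]
Since $\gamma_0\le\theta/2$ and $\theta Y\le2R$, we conclude that
\begin{equation}\label{eq:bias1}
\bias_1\le6\theta Y+17R\le29R.
\end{equation}

\subsection{Upper Bounding Remaining Terms}

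\subsubsection{Upper Bounding $\omd$}

Fix a context and drop it from the notation. Let $u$ be any distribution with entries at least $\epsilon$, and let $d(v,w)=v\log(v/w)-v+w\ge0$.

Step 4 can be written as
\[
\beta_t(a)\log\frac{p_{t+1}(a)}{p_t(a)}=z_t-g_t(a)+\xi_t(a),
\]
where $\xi_t(a)\ge0$, with $\xi_t(a)=0$ unless $p_{t+1}(a)=\epsilon$. In particular $\ip{u-p_{t+1},\xi_t}\ge0$. Multiply the display by $u(a)-p_{t+1}(a)$ and sum over $a$. The identity $(u-v)\log(v/w)=d(u,w)-d(u,v)-d(v,w)$ then gives
\[
\ip{p_{t+1}-u,g_t}\le\sum_a\beta_t(a)\Big[d(u(a),p_t(a))-d(u(a),p_{t+1}(a))-d(p_{t+1}(a),p_t(a))\Big].
\]
For $|g|\le\beta$, maximizing over $v>0$ shows that
\[
(w-v)g-\beta d(v,w)\le\beta w\big(e^{-g/\beta}-1+g/\beta\big)\le wg^2/\beta.
\]
By Lemma~\ref{lem:stable}, $|g_t(a)|\le1\le\beta_t(a)$ and $g_t(a)^2\le\hl_t(a)+b_t(a)$. Therefore
\[
\ip{p_t-u,g_t}\le\sum_a\beta_t(a)\Big[d(u(a),p_t(a))-d(u(a),p_{t+1}(a))\Big]+\gamma_0\ip{p_t,\hl_t+b_t}.
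\]

We sum the first term on the right over $t$ by parts. We have $\sum_ad(u(a),1/K)\le\log K$ and $d(v,w)\le v\log(1/w)+w$ for $v\le1$. The sum is thus at most
\begin{align*}
&\beta_0\log K+\sum_t\sum_a\eta y_{t-1}(a)\Big(u(a)\log\frac1{p_t(a)}+p_t(a)\Big)\\
&\qquad\le\beta_0\log K+\sum_t\ip{u,b_t}-\iota\ip{u,\beta_\tau}+\iota\beta_0+\frac1\iota\sum_t\ip{p_t,b_t}.
\end{align*}
Here we used the definition of $b_t$, the identity $\sum_t\eta y_{t-1}(a)=\beta_\tau(a)-\beta_0$, and $\eta y_{t-1}(a)\le b_t(a)/\iota$.

Now substitute $g_t=\hl_t-b_t$. The terms $\ip{u,b_t}$ cancel. Since $\log K\le\iota$ and $1+1/\iota+\gamma_0\le2$, taking $u=u_c$ and averaging over contexts gives, for every policy,
\[
\omd\le2R+2\sum_t\sum_c\nu(c)\ip{p_{t,c},b_{t,c}}.
\]

It remains to bound the cost of the bonus. From $\log(e^{-\iota}/p)\le e^{-\iota}/p$ we get $p\log(1/p)\le\iota p+e^{-\iota}$. Hence
\[
\sum_t\sum_c\nu(c)\ip{p_{t,c},b_{t,c}}\le\sum_t\sum_a\eta y_{t-1}(a)\big(2\iota f_t(a)+e^{-\iota}\big)\le2\theta\sum_t\E_t[y_{t-1}(a_t)]+KT\epsilon.
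\]
By Lemmas~\ref{lem:conc} and~\ref{lem:y}, with probability at least $1-\rho$,
\[
\sum_t\E_t[y_{t-1}(a_t)]\le\frac{Y+R/2}{1-\theta}\le3B.
\]
On this event the bonus costs at most $7R$, so every policy satisfies
\begin{equation}\label{eq:omd}
\omd\le16R.
\end{equation}

\subsubsection{Upper Bounding $\bias_3$}

Losses lie in $[0,1]$, so $\ip{u_c-\mathbf e_{\pi_c},\ell_{t,c}}\le K\epsilon$. Thus $\bias_3\le KT\epsilon\le R$.

\subsection{Combining the Pieces}

\emph{One epoch.} Add \eqref{eq:bias2}, \eqref{eq:bias1}, \eqref{eq:omd} and the bound on $\bias_3$. With conditional probability at least $1-5\rho$,
\begin{equation}\label{eq:epoch1}
Y-\bar L_e(\pi)\le48R\qquad\text{for every policy }\pi.
\end{equation}
In an inactive epoch this holds surely, because $Y\le2B<20R$.

Next let $\theta'=\sqrt{(N+\iota)/B}$, and suppose first that $\theta'\le1$. For each $\pi\in\Pi$, apply Lemma~\ref{lem:conc} to $\ell_{t,c_t}(\pi_{c_t})$ with parameters $\theta'$ and $\rho/|\Pi|$. In every epoch $\log(1/\rho)\le\iota$. So, outside a further event of probability $\rho$, all $\pi\in\Pi$ satisfy
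\[
L_e(\pi)\ge(1-\theta')\bar L_e(\pi)-\theta'B\ge(1-\theta')(Y-48R)-\theta'B\ge Y-48R-3\theta'B.
\]
If $\theta'>1$, the resulting inequality follows directly from $Y\le2B$. Since $\theta'B\le R+\sqrt{NB}$, we obtain
\begin{equation}\label{eq:epoch2}
Y-L_e(\pi)\le51\big(R+\sqrt{NB}\big)\qquad\text{for every }\pi\in\Pi.
\end{equation}

\emph{All epochs.} The total failure probability is at most $\sum_e6\delta B_e/(12T)\le\delta$. Assume from now on that \eqref{eq:epoch1} and \eqref{eq:epoch2} hold in every epoch that is started. Let $B$ be the budget of the last one. Either it is epoch $0$, or the preceding epoch used up its budget $B/2$. Hence $B\le2\Lalg+2$.

For part (i), let $x=L^\star$ and put $N=0$ in what follows. For part (ii), let $x=L(\pi)$ with $\pi\in\Pi$. In both cases set $r=\Lalg-x$, and let $\Phi$ be as in Lemma~\ref{lem:R}. Summing \eqref{eq:epoch1} or \eqref{eq:epoch2} over epochs gives
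\[
r\le612\,\Phi(B).
\]
Since $B\le T$, Lemma~\ref{lem:R} yields $r\le1224\,\Phi(T)=O(\sqrt{KT\log(K/\delta)}+\sqrt{NT})$. This is the worst-case bound.

For the small-loss bound there are two cases. If $B\le4x$, Lemma~\ref{lem:R} yields $r\le1224\,\Phi(x)$. If $B>4x$, then $B\le2x+2r+2$ implies $B\le4r+4$. As $B\ge1$, we also have $\Phi(B)\le2\sqrt{B(\Gamma+N)}$. These two inequalities and $r\le612\,\Phi(B)$ give $B=O(\Gamma+N)$, and then $r\le O(\Gamma+N)$. In both cases $r\le O(\Phi(x)+\Gamma+N)$, which proves Theorem~\ref{thm:upper}.\qed

\section{Detailed Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Construction}

Set
\[
k=\Big\lfloor\frac K2\Big\rfloor,\qquad M=\Big\lfloor\sqrt{K/J}\Big\rfloor,\qquad A=\Big\lfloor\frac B{4J}\Big\rfloor,\qquad n=\Big\lceil\frac{400A}k\Big\rceil,\qquad\Delta=\sqrt{\frac{\log M}{8n}}.
\]
Since $K/J\ge K_0$, choosing $K_0$ large makes $M$ exceed any given constant. It also ensures that
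\[
JM\le\frac K2,\qquad M^2\le K\le A,\qquad A\ge\frac B{8J},\qquad100\log K\le n\le\frac{1300A}K,\qquad\Delta\le\frac14.
\]

There are $J$ groups $\mathcal C_1,\dots,\mathcal C_J$ of $M$ contexts each. Every context in $\mathcal C_j$ has probability $2^{-j}/M$. One extra context has the remaining probability $2^{-J}$; its losses are always zero, and $\pi$ plays arm $1$ there.

The game has $J$ phases, and phase $j$ lasts $2^jA$ rounds. Their total length is at most $2^{J+1}A\le T$. All losses after the last phase are zero. We draw the losses and the policy $\pi$ at random before the game, one phase at a time.

For phase $j$, let $F_j$ consist of the $k$ smallest arms that $\pi$ does not use on $\mathcal C_1\cup\dots\cup\mathcal C_{j-1}$. These exist because $JM\le K/2$. Independently, each arm of $F_j$ receives at most one \emph{label}: it receives label $c$ with probability $1/k$ for each $c\in\mathcal C_j$, and is unlabelled otherwise. Call $c\in\mathcal C_j$ \emph{covered} if some arm has label $c$. Let $\pi_c$ be the smallest such arm, or arm $1$ if $c$ is not covered. The losses in phase $j$ are as follows.
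\begin{itemize}
\item For $c\in\mathcal C_j$, the $\ell_{t,c}(a)$ are independent Bernoulli variables. The mean is $1/2-\Delta$ if $a$ has label $c$, and $1/2$ otherwise.
\item For $c$ in an earlier group, $\ell_{t,c}(a)=\mathbf 1\{a\ne\pi_c\}$.
\item For $c$ in a later group, $\ell_{t,c}(a)=0$.
\end{itemize}
Every realization satisfies $\bar L(\pi)\le\sum_j2^jA\cdot2^{-j}=JA\le B$.

Let $\bar\ell_{t,c}(a)$ be the mean of $\ell_{t,c}(a)$ given all labels, and define
\[
G_j=\sum_{t\text{ in phase }j}\big(\bar\ell_{t,c_t}(a_t)-\bar\ell_{t,c_t}(\pi_{c_t})\big).
\]
Every summand is nonnegative.

\subsection{Lower Bounding the Regret of One Phase}

\begin{lemma}\label{lem:phase}
If $K_0$ is large enough, then $\Pr(G_j\ge\Delta A/16)\ge0.95$ for every learner and every $j$.
\end{lemma}
\begin{proof}
Condition on the labels and the history of the earlier phases. All labels and counts below refer to phase $j$. We may generate the feedback by giving each arm a list of vectors in $\{0,1\}^{\mathcal C_j}$, i.i.d.\ given its label, and revealing the $i$-th vector at the arm's $i$-th play. This does not change the joint law of the labels, contexts and actions.

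Let $U$ consist of the first $\lfloor k/100\rfloor$ arms of $F_j$ to reach $n$ plays, or of all arms of $F_j$ that reach $n$ plays if there are fewer. We first show that $U$ contains few labelled arms.

Fix $a\in F_j$. Whether $a\in U$ is decided by the $n$-th play of $a$ or by the end of the phase, whichever comes first. It is therefore a function of the first $n$ vectors of $a$, the lists of the other arms, the contexts, and the learner's randomness. The last three are jointly independent of the label and list of $a$.

Let $Q_0$ be the law of the first $n$ vectors of an unlabelled arm, let $Q_c$ be their law under label $c$, and let $Q=M^{-1}\sum_{c\in\mathcal C_j}Q_c$. Under $Q_0$, the likelihood ratios $dQ_c/dQ_0$ depend on disjoint coordinates and so are independent. Each has mean $1$ and second moment $(1+4\Delta^2)^n$. Hence
\[
\mathrm{TV}(Q,Q_0)^2\le\chi^2(Q\|Q_0)=\frac{(1+4\Delta^2)^n-1}M\le\frac{e^{4\Delta^2n}}M=M^{-1/2}.
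\]
The unconditional law of these vectors is a mixture of $Q$ and $Q_0$. It follows that
\[
\Pr(a\in U\mid a\text{ is labelled})\le\Pr(a\in U)+M^{-1/4}.
\]
Multiply by $\Pr(a\text{ is labelled})=M/k$ and sum over $a\in F_j$. Since $|U|\le k/100$, the expected number of labelled arms in $U$ is at most $M(0.01+M^{-1/4})$.

Now consider the following five events.
\begin{enumerate}
\item[(a)] At most $M/4$ arms of $U$ are labelled. By Markov's inequality, this fails with probability at most $0.04+4M^{-1/4}$.
\item[(b)] At most $2M$ arms are labelled. The count is binomial with mean $M$, so this fails with probability at most $1/M$.
\item[(c)] At least $M/2$ contexts of $\mathcal C_j$ are covered. A context is uncovered with probability $(1-1/k)^k\le e^{-1}$. Two contexts are both uncovered with probability $(1-2/k)^k\le(1-1/k)^{2k}$. The number of uncovered contexts thus has variance at most $M$, and by Chebyshev's inequality the event fails with probability $O(1/M)$.
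\item[(d)] Each context of $\mathcal C_j$ appears at least $A/(2M)$ times. Each count is binomial with mean $A/M\ge M$. By Chernoff's bound, this fails with probability at most $Me^{-M/8}$.
\item[(e)] At most $3A$ rounds have a context outside $\mathcal C_1\cup\dots\cup\mathcal C_{j-1}$. The count is binomial with mean $2A$, so this fails with probability at most $2/A$.
\end{enumerate}
For large $M$, all five hold with probability at least $0.95$. Assume that they do.

Playing an arm of $F_j$ in a context from an earlier group adds $1$ to $G_j$. If this happens at least $A$ times, we are done. Otherwise, by (e), the arms of $F_j$ are played at most $4A$ times in total. At most $4A/n\le k/100$ of them then reach $n$ plays, so every arm of $F_j\setminus U$ is played fewer than $n$ times.

By (a) and (c), at least $M/4$ covered contexts have none of their labelled arms in $U$. By (d), these contexts occupy at least $A/8$ rounds. By (b), the number of those rounds in which the played arm is labelled with the current context is at most
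\[
2Mn\le2600AM/K\le2600A/M\le A/16.
\]
Each of the other rounds adds $\Delta$ to $G_j$, and there are at least $A/16$ of them.
\end{proof}

\subsection{Combining the Phases}

Let $G=\sum_jG_j$. By Lemma~\ref{lem:phase} and Markov's inequality, with probability at least $0.9$ at least half of the phases have $G_j\ge\Delta A/16$. In that case,
\[
G\ge\frac{J\Delta A}{32}\ge\frac J{32}\sqrt{\frac{AK\log M}{10400}}\ge2\kappa\sqrt{KBJ\log(K/J)}
\]
for a numerical constant $\kappa>0$ that does not depend on $K_0$. The last step uses $A\ge B/(8J)$ and $\log M\ge\frac14\log(K/J)$.

Call a round of phase $j$ \emph{noisy} if $c_t\in\mathcal C_j$. The expected number of noisy rounds is $JA\le B$. Given the labels, $\Reg(\pi)-G$ is a sum of martingale differences. They vanish outside noisy rounds and have conditional variance at most $1$ on them. Given the labels and the losses, $L(\pi)$ has mean $\bar L(\pi)$ and is a sum of independent $[0,1]$-valued variables that vanish outside noisy rounds. Hence both $\Reg(\pi)-G$ and $L(\pi)-\bar L(\pi)$ have second moment at most $B$. With probability at least $0.98$, both are at most $10\sqrt B$ in absolute value.

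We have $\Reg^\star\ge\Reg(\pi)+L(\pi)-\bar L(\pi)$. So, for $K_0$ large enough, with probability at least $0.88$,
\[
\min\{\Reg^\star,\Reg(\pi)\}\ge G-20\sqrt B\ge\kappa\sqrt{KBJ\log(K/J)}.
\]
The losses and $\pi$ were drawn independently of the contexts and of the learner's randomness. Some fixed realization of them therefore achieves this probability, which proves Theorem~\ref{thm:lower}.\qed

\end{document}
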